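# A short proof of the stochastic maximum principle for a generalized Volterra control system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the maximum principle of Li and Han for stochastic systems that depend on Volterra integrals of the state and the control. The control set is convex, the coefficients are differentiable and satisfy the usual Lipschitz and growth bounds, and the kernels have uniformly bounded absolute row integrals. Controls and their Volterra integrals are square integrable. No variational equation is used. One weighted inequality solves the state equation and, read by duality, the anticipated adjoint equation, with no smallness condition. The same duality gives an exact formula for the increment of the cost, from which the maximum principle follows. The formula also settles the linear quadratic case with coercive cost and an $L^2$-bounded control kernel.

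## 1 Introduction

Stochastic equations with memory model systems whose motion depends on their history, and their optimal control has been studied by many authors. For systems without memory and convex control sets, Bensoussan [2] derives the maximum principle by differentiating the state with respect to the control. Peng and Yang [10] introduce anticipated backward stochastic differential equations, and Chen and Wu [4] use them as adjoint equations for systems with delay. Guatteri and Masiero [5] allow a general dependence on the past. Wang [12] treats stochastic Volterra integro-differential equations. Liu, Song and Wang [8] treat path-dependent systems in infinite dimensions, using variational equations and a continuation method for the adjoint equation.

This paper concerns the system
$$
dX_t=b(t,\Theta_t)\,dt+\sigma(t,\Theta_t)\,dW_t,\qquad X_0=x_0, \tag{1.1}
$$
where
$$
\Theta_t=\Big(X_t,\ \int_0^tk(t,s)X_s\,ds,\ u_t,\ \int_0^tl(t,s)u_s\,ds\Big),
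$$
and the cost
$$
J(u)=E\Big[\int_0^Tf(t,\Theta_t)\,dt+g(X_T)\Big]. \tag{1.2}
$$
The kernels may be singular, as is the moving average kernel $1/t$.

The maximum principle for this problem is due to Li and Han [7, Theorem 3.1]. Their argument needs three separate pieces of analysis. The state equation is solved by Picard iteration and Gronwall's inequality. A nonlinear version of the adjoint equation is solved by an energy estimate in a special norm, under a smallness condition on the coefficients. Finally, the difference quotients of the state must converge to the solution of a variational equation, a step that is left to the reader.

We replace the first two pieces by the single inequality (2.4), and we remove the third. The adjoint process is paired with the actual difference of two states. What remains of the cost increment, beyond its linear term in the control, is then two scalar Taylor remainders. To discard them it is enough that the state be Lipschitz in the control, which (2.4) already gives. One explicit perturbation yields the pointwise inequality.

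The tools have earlier sources. Exponentially weighted norms go back to Bielecki [3]. Backhoff and Silva [1] identify an Itô process with its drift and diffusion, and describe the resulting transposed operators by backward equations. For nonlinear dynamics they quote the maximum principle. Increment formulas go back to Rozonoer [11] and are standard in sufficiency proofs. Mansimov and Mastaliyev [9] use them for necessary conditions in stochastic Goursat–Darboux systems. Kerimkulov, Šiška and Szpruch [6, proof of Lemma 2.3] make the computation of our Lemma 3.4 without memory, and bound the remainder by second derivatives when $\sigma$ is affine in the state. Our contribution is to combine these ideas into a complete proof for (1.1) that uses only first derivatives and one basic estimate.

Section 2 proves that estimate and solves the state equation. Section 3 proves the maximum principle. Section 4 treats the linear quadratic case.

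## 2 A generalized stochastic Volterra integral differential equation

On a complete probability space, let $W$ be an $m$-dimensional Brownian motion independent of a $\sigma$-algebra $\mathcal F_0$. Let $(\mathcal F_t)_{0\le t\le T}$ be the augmented filtration generated by $\mathcal F_0$ and $W$, and let $x_0\in L^2(\mathcal F_0;\mathbb R^d)$. We write $|\xi|_2=(E|\xi|^2)^{1/2}$, and "a.e." refers to $dt\otimes dP$. Matrices carry the Euclidean inner product. The constant $C$ may change from line to line.

Let $\mathbb H$ be the space of progressively measurable square integrable processes, with values in the Euclidean space required by the context. Put
$$
\langle\phi,\psi\rangle=E\int_0^T\phi_t\cdot\psi_t\,dt,\qquad
\|\phi\|_\mu^2=E\int_0^Te^{-\mu t}|\phi_t|^2dt\quad(\mu\in\mathbb R),\qquad \|\phi\|=\|\phi\|_0 .
$$
These norms are equivalent, and $|\langle\phi,\psi\rangle|\le\|\phi\|_{-\mu}\|\psi\|_\mu$. We use the bracket whenever its integral converges absolutely.

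Write $\theta=(x,y,u,v)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^n\times\mathbb R^n$ and $F=(b,\sigma)$, so that $F$ takes values in $\mathbb R^d\times\mathbb R^{d\times m}$. We assume the following, for some constants $M,N>0$.

**(A1)** The kernels $k,l$ are real Borel functions with $\int_0^t|k(t,s)|\,ds\le M$ and $\int_0^t|l(t,s)|\,ds\le M$ for all $t\le T$.

**(A2)** $F$ is Borel, $F(\cdot,0)$ is bounded, and $|F(t,\theta)-F(t,\theta')|\le N|\theta-\theta'|$.

Taking progressively measurable versions, define
$$
(K\phi)_t=\int_0^tk(t,s)\phi_s\,ds,\qquad (K^\dagger\psi)_t=E^{\mathcal F_t}\Big[\int_t^Tk(s,t)\psi_s\,ds\Big].
$$
Minkowski's inequality and Tonelli's theorem give
$$
|(K\phi)_t|_2\le M\sup_{s\le t}|\phi_s|_2,\qquad \int_0^T|(K^\dagger\psi)_t|_2\,dt\le M\int_0^T|\psi_s|_2\,ds. \tag{2.1}
$$
For $\phi,\psi\in\mathbb H$, Fubini's theorem and conditioning give
$$
\langle\psi,K\phi\rangle=\langle K^\dagger\psi,\phi\rangle, \tag{2.2}
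$$
provided that the process $\int_0^t|k(t,s)||\phi_s|\,ds$ belongs to $\mathbb H$. By (2.1) for $|k|$, this holds when $\sup_t|\phi_t|_2<\infty$. The operators $L,L^\dagger$ are defined in the same way from $l$ and have the same properties.

For a pair $z=(z^1,z^2)\in\mathbb H$ consisting of a drift and a diffusion coefficient, set
$$
(Iz)_t=\int_0^tz^1_s\,ds+\int_0^tz^2_s\,dW_s,\qquad Sz=(Iz,KIz).
$$
Let $C_0=(1+T)(1+M^2)$. The Cauchy–Schwarz inequality, Itô's isometry and (2.1) give
$$
|(Sz)_t|_2^2\le(1+M^2)\sup_{s\le t}|(Iz)_s|_2^2\le C_0\,E\int_0^t|z_s|^2ds. \tag{2.3}
$$
Multiplying by $e^{-\lambda t}$ with $\lambda>0$ and integrating, we get $\|Sz\|_\lambda^2\le (C_0/\lambda)\|z\|_\lambda^2$. We fix $\lambda=4N^2C_0$ from now on, so that
$$
N\|Sz\|_\lambda\le\tfrac12\|z\|_\lambda. \tag{2.4}
$$

**Lemma 2.1** Assume (A1) and (A2). Let $w$ be a progressively measurable $\mathbb R^{2n}$-valued process with $F(\cdot,0,0,w)\in\mathbb H$, for example any $w\in\mathbb H$. Then the equation
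$$
X=x_0+I\big(F(\cdot,X,KX,w)\big)
$$
has a unique continuous adapted solution with $\sup_t|X_t|_2<\infty$. The solutions for two such processes $w,w'$ satisfy
$$
\|(X-X',KX-KX')\|+|X_T-X'_T|_2\le C\|w-w'\|. \tag{2.5}
$$

***Proof.*** The solutions are exactly the processes $x_0+Iz$, where $z\in\mathbb H$ is a fixed point of
$$
z\mapsto F\big(\cdot,(x_0,Kx_0)+Sz,w\big).
$$
By (2.4), this map of $\mathbb H$ into itself is a $\frac12$-contraction for $\|\cdot\|_\lambda$, so it has a unique fixed point. The fixed points for $w$ and $w'$ satisfy
$$
\|z-z'\|_\lambda\le\tfrac12\|z-z'\|_\lambda+N\|w-w'\|_\lambda .
$$
Hence $\|z-z'\|\le C\|w-w'\|$, and (2.3) gives (2.5). ∎

## 3 The Maximum Principle

We add the differentiability assumption. Continuity of the derivatives is not needed.

**(A3)** $f$ is Borel, $F$ and $f$ are differentiable in $\theta$, $g$ is differentiable, and
$$
|f(t,0)|\le C,\qquad |f_\theta(t,\theta)|\le C(1+|\theta|),\qquad |g_x(x)|\le C(1+|x|).
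$$

Let $U\subset\mathbb R^n$ be convex, and let $\mathbb U$ be the set of $U$-valued processes in $\mathbb H$. We call $u\in\mathbb U$ *admissible* if $Lu$ is defined a.e. and belongs to $\mathbb H$. Lemma 2.1 with $w=(u,Lu)$ then solves (1.1). Moreover $\Theta=(X,KX,u,Lu)\in\mathbb H$, and $J(u)$ is finite. An *optimal control* is a minimizer of $J$ among admissible controls.

For $\pi=(p,q)\in\mathbb R^d\times\mathbb R^{d\times m}$, the Hamiltonian is
$$
H(t,\theta,\pi)=b(t,\theta)\cdot p+\sigma(t,\theta)\cdot q+f(t,\theta)=F(t,\theta)\cdot\pi+f(t,\theta).
$$
Given an admissible $u^*$, with corresponding $X^*$ and $\Theta^*$, and a process $\pi_t=(p_t,q_t)$, we write $H^*_\theta(t)=H_\theta(t,\Theta^*_t,\pi_t)$. Its components are $H_x^*,H_y^*,H_u^*,H_v^*$.

**Theorem 3.1** Assume (A1)–(A3), let $U$ be convex, and let $u^*$ be an optimal control. Then the adjoint equation
$$
\begin{cases}
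-dp_t=\Big(H_x^*(t)+E^{\mathcal F_t}\Big[\displaystyle\int_t^Tk(s,t)H_y^*(s)\,ds\Big]\Big)dt-q_t\,dW_t,\\[2mm]
p_T=g_x(X_T^*)
\end{cases} \tag{3.1}
$$
has a unique solution $\pi=(p,q)\in\mathbb H$. For every $\alpha\in\mathbb U$,
$$
\Big(H_u^*(t)+E^{\mathcal F_t}\Big[\int_t^Tl(s,t)H_v^*(s)\,ds\Big]\Big)\cdot(\alpha_t-u_t^*)\ge0\qquad\text{a.e.} \tag{3.2}
$$

**Remark 3.2** When $H_x^*$ and $H_y^*$ are written out, (3.1) and (3.2) are the adjoint equation and the conclusion of [7, Theorem 3.1]. That paper leaves implicit the differentiability and growth conditions for the control problem, and (A2), (A3) are the customary ones. It also takes for granted that $Lu$ makes sense, which (A1) alone does not guarantee: consider $l(t,s)=s^{-3/4}$ and $u_s=s^{-1/4}$.

Every $u\in\mathbb U$ is admissible if $U$ is bounded, or if $|l|$ is the kernel of a bounded operator on $L^2(0,T)$. The latter covers bounded kernels, integrable convolution kernels and, by Hardy's inequality, $l(t,s)=1/t$. The process $\alpha$ in (3.2) need not be admissible.

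In the next two lemmas, (A1)–(A3) hold and $u^*$ is any admissible control.

**Lemma 3.3** Equation (3.1) has a unique solution $\pi\in\mathbb H$, and
$$
\langle\pi,z\rangle=E\big[g_x(X_T^*)\cdot(Iz)_T\big]+\big\langle(H_x^*,H_y^*),Sz\big\rangle\qquad\text{for all }z\in\mathbb H. \tag{3.3}
$$

***Proof.*** Take any $\pi\in\mathbb H$ and use it to form $H^*_\theta\in\mathbb H$. Put $\xi=g_x(X^*_T)$ and $h=H_x^*+K^\dagger H_y^*$. By (A3) and (2.1), both $\xi$ and $\int_0^T|h_t|\,dt$ are square integrable. The martingale representation theorem, applied to $\xi+\int_0^Th_t\,dt$, gives a unique pair $\Gamma\pi=(\bar p,\bar q)\in\mathbb H$ with
$$
\bar p_t=\xi+\int_t^Th_s\,ds-\int_t^T\bar q_s\,dW_s .
$$
The solutions of (3.1) are the fixed points of $\Gamma$.

Let $z\in\mathbb H$. By Doob's inequality, $\sup_t|\bar p_t|$ and $\sup_t|(Iz)_t|$ are square integrable. Hence the stochastic integrals in Itô's formula for $\bar p\cdot Iz$ have mean zero, by the Burkholder–Davis–Gundy inequality. That formula and (2.2) give
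$$
\langle\Gamma\pi,z\rangle=E[\xi\cdot(Iz)_T]+\langle h,Iz\rangle
=E[\xi\cdot(Iz)_T]+\big\langle(H_x^*,H_y^*),Sz\big\rangle. \tag{3.4}
$$
Since $F_\theta$ has operator norm at most $N$, replacing $\pi$ by $\pi'$ changes $(H_x^*,H_y^*)$ pointwise by at most $N|\pi-\pi'|$. Thus (3.4) and (2.4) imply
$$
\langle\Gamma\pi-\Gamma\pi',z\rangle\le N\|\pi-\pi'\|_{-\lambda}\|Sz\|_\lambda\le\tfrac12\|\pi-\pi'\|_{-\lambda}\|z\|_\lambda .
$$
Taking $z_t=e^{\lambda t}(\Gamma\pi-\Gamma\pi')_t$ gives $\|\Gamma\pi-\Gamma\pi'\|_{-\lambda}\le\frac12\|\pi-\pi'\|_{-\lambda}$. So $\Gamma$ has a unique fixed point, and at that point (3.4) is (3.3). ∎

From now on $\pi$ is the solution of (3.1).

**Lemma 3.4** Let $u$ be admissible, with corresponding $X$ and $\Theta$. Put $\Delta=\Theta-\Theta^*$, and define the Taylor remainders
$$
\begin{aligned}
R_t&=H(t,\Theta_t,\pi_t)-H(t,\Theta_t^*,\pi_t)-H_\theta^*(t)\cdot\Delta_t,\\
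r&=g(X_T)-g(X_T^*)-g_x(X_T^*)\cdot(X_T-X_T^*).
\end{aligned}
$$
Then
$$
J(u)-J(u^*)=\langle H_u^*,u-u^*\rangle+\langle H_v^*,L(u-u^*)\rangle+E\Big[\int_0^TR_t\,dt+r\Big]. \tag{3.5}
$$

***Proof.*** Let $z=F(\cdot,\Theta)-F(\cdot,\Theta^*)\in\mathbb H$. Then $X-X^*=Iz$ and $\Delta=(Sz,\,u-u^*,\,L(u-u^*))$. By the definitions of $H$, $R$ and $r$,
$$
\begin{aligned}
f(t,\Theta_t)-f(t,\Theta_t^*)&=H_\theta^*(t)\cdot\Delta_t-\pi_t\cdot z_t+R_t,\\
g(X_T)-g(X_T^*)&=g_x(X_T^*)\cdot(Iz)_T+r.
\end{aligned}
$$
Integrate the first line, add the second, and take expectations. The three terms containing $z$ cancel by (3.3). ∎

***Proof of Theorem 3.1.*** By Lemma 3.3, only (3.2) remains. Put $G=H_u^*+L^\dagger H_v^*$, which is progressively measurable and, by (2.1), integrable. Given $\alpha\in\mathbb U$, define
$$
A=\{(t,\omega):G_t\cdot(\alpha_t-u_t^*)<0\},\qquad
\beta=\mathbf 1_A\,\frac{\alpha-u^*}{1+|\alpha-u^*|},\qquad u^j=u^*+2^{-j}\beta\quad(j\ge1).
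$$
Each $u^j$ is admissible, because $U$ is convex, $|\beta|\le1$ and $|L\beta|\le M$. Let $X^j,\Delta^j,R^j,r^j$ be the objects of Lemma 3.4 for $u^j$. By (2.5),
$$
\|\Delta^j\|+|X_T^j-X_T^*|_2\le C2^{-j}.
$$
Hence $D=\sum_j|\Delta^j|$ belongs to $\mathbb H$, and in particular $\Delta^j\to0$ a.e.

Let $\rho^j=|R^j|/|\Delta^j|$, with $0/0=0$. Since $H$ is differentiable in $\theta$, we have $\rho^j\to0$ a.e. The mean value theorem, (A2) and (A3) give
$$
\rho^j\le C(1+|\pi|+|\Theta^*|+D)\in\mathbb H.
$$
By dominated convergence $\|\rho^j\|\to0$, and so
$$
E\int_0^T|R_t^j|\,dt\le\|\rho^j\|\,\|\Delta^j\|=o(2^{-j}).
$$
In the same way, $|r^j|/|X_T^j-X_T^*|$ tends to $0$ a.s. and is bounded by $C(1+|X_T^*|+\sum_i|X_T^i-X_T^*|)\in L^2(\Omega)$. Thus $E|r^j|=o(2^{-j})$.

Optimality, (3.5) and (2.2) now give
$$
0\le2^j\big(J(u^j)-J(u^*)\big)\longrightarrow\langle H_u^*,\beta\rangle+\langle H_v^*,L\beta\rangle=\langle G,\beta\rangle .
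$$
But $G\cdot\beta$ is negative on $A$ and zero elsewhere. Therefore $A$ is a null set, which is (3.2). ∎

**Remark 3.5** Apply (3.2) to the constant controls in a countable dense subset of $U$. Outside a single null set, we get $G_t\cdot(a-u_t^*)\ge0$ for all $a\in U$. In particular, $G_t=0$ a.e. on the set where $u_t^*$ is interior to $U$.

**Remark 3.6** The condition $Lu^*\in\mathbb H$ served only to ensure that $F(\cdot,0,0,u^*,Lu^*)\in\mathbb H$, that $f(\cdot,\Theta^*)$ is integrable, and that $|f_\theta(t,\Theta_t^*+\delta)|\le\eta_t+C|\delta|$ for some $\eta\in\mathbb H$ and all $\delta$. If $Lu^*$ is merely defined a.e. and these three properties hold, the same proof applies with $\eta$ in place of $|\Theta^*|$. Optimality is needed only against bounded perturbations of $u^*$ within $\mathbb U$.

## 4 Linear quadratic case

Let $d=m=n=1$, $U=\mathbb R$, and
$$
\begin{aligned}
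b&=b^1_tx+b^2_ty+b^3_tu+b^4_tv,&\qquad \sigma&=\sigma^1_tx+\sigma^2_ty+\sigma^3_tu+\sigma^4_tv,\\
f&=\tfrac12\big(Q^1_tx^2+Q^2_ty^2+Q^3_tu^2\big),& g&=\tfrac12\gamma x^2 .
\end{aligned}
$$
The coefficients are bounded Borel functions of $t$, with $Q^1,Q^2\ge0$ and $\inf_tQ_t^3>0$, and $\gamma\ge0$ is a constant. The adjoint equation becomes
$$
-dp_t=\big[b^1p+\sigma^1q+Q^1X^*+K^\dagger(b^2p+\sigma^2q+Q^2KX^*)\big]_t\,dt-q_t\,dW_t,\qquad p_T=\gamma X_T^*. \tag{4.1}
$$

**Theorem 4.1** In this setting, assume (A1) and that $|l|$ is the kernel of a bounded operator on $L^2(0,T)$. Then there is exactly one optimal control. A control $u^*\in\mathbb H$ is optimal if and only if the corresponding solution of (4.1) satisfies
$$
u_t^*=-\frac1{Q_t^3}\Big(b_t^3p_t+\sigma_t^3q_t+E^{\mathcal F_t}\Big[\int_t^Tl(s,t)(b_s^4p_s+\sigma_s^4q_s)\,ds\Big]\Big)\qquad\text{a.e.} \tag{4.2}
$$

***Proof.*** Every $u\in\mathbb H$ is admissible, and (2.2) holds for $L$ on all of $\mathbb H$. By Lemma 2.1 and linearity, $(\Theta,X_T)$ is a continuous affine function of $u$. Hence $J$ is continuous, convex and coercive on the Hilbert space $\mathbb H$, and it attains its minimum.

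Equation (4.2) says that $H_u^*+L^\dagger H_v^*=0$, so it is necessary by Remark 3.5. Conversely, if it holds, the linear terms in (3.5) cancel by (2.2). For every $u\in\mathbb H$ we are left with
$$
J(u)-J(u^*)=\frac12E\Big[\int_0^T\Big(Q^1(X-X^*)^2+Q^2(KX-KX^*)^2+Q^3(u-u^*)^2\Big)dt+\gamma(X_T-X_T^*)^2\Big].
$$
This is positive unless $u=u^*$ a.e., which proves both sufficiency and uniqueness. ∎
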